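# The Price of Not Knowing Whether Actions Affect the State

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit algorithm assumes that actions do not affect future states. An algorithm for Markov decision processes (MDPs) drops this assumption but requires stationary Markov dynamics. We determine the cost of not knowing which description is correct. Consider $S$ states, $A$ actions and $T$ steps without resets. Up to logarithmic factors and lower order terms, regret $\beta\ge\sqrt{SAT}$ on all contextual bandits with arbitrary context sequences can be combined with regret $R\ge\sqrt{HSAT}$ on all MDPs of bias span $H$ if and only if $\beta R\gtrsim AHT$. This threshold does not depend on $S$. In particular, one algorithm that does not know $H$ has regret $\tilde O(\sqrt{AT})$ on multi-armed bandits, $\tilde O(\sqrt{SAT})$ on contextual bandits, and $\tilde O(\sqrt{HSAT}+H\sqrt{AT/S})$ in the dominant terms on MDPs. None of these terms can be improved. We also give a version for general function approximation that needs only realizability.

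## 1 Introduction

Anyone who deploys a learning agent must decide whether its actions influence the situations it will face later. If they do not, a bandit algorithm has regret $\tilde O(\sqrt{SAT})$ however the contexts are generated. If they do, that algorithm can have linear regret, while an MDP algorithm achieves $\tilde O(\sqrt{HSAT})$, where $H$ is the horizon or the span of the optimal bias. The answer is rarely known in advance.

Zanette and Brunskill (2018) asked whether one algorithm can inherit the guarantee of whichever framework is correct. They gave an episodic MDP algorithm whose dominant regret term falls to $\tilde O(\sqrt{SAT})$ when every next state is drawn from one fixed distribution. They later obtained this together with the minimax rate on MDPs (Zanette and Brunskill, 2019). Their first paper also asked about the $\sqrt{AT}$ rate of multi-armed bandits, about infinite horizons, and about function approximation.

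These results cover independent and identically distributed contexts, for which the optimal value function has range at most one. Contexts that ignore the agent, such as weather or seasonal demand, need not be of this kind. If they form a slowly mixing chain, the value function has a large range and variance although no action has any lasting effect. If they are not Markov, guarantees for MDPs do not apply at all.

We solve the problem for arbitrary context sequences. An algorithm with regret $\beta$ on all contextual bandits must have regret of order $AHT/\beta$ on some MDP, and we give an algorithm for which this is the only extra cost. The two minimax rates are therefore compatible exactly when $H\lesssim S^2$, up to logarithmic factors. The same algorithm attains $\tilde O(\sqrt{AT})$ on multi-armed bandits. Its bandit guarantees have no lower order terms, and it needs neither resets nor mixing.

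The closest work on the general question is that of K. Zhang et al. (2022). They use a Bayesian test of whether transitions depend on actions, prove a Bayesian regret bound of $\tilde O(HS\sqrt{AT})$, and show the gain on bandits experimentally. In stationary episodic problems one can also use generic model selection (Pacchiano et al., 2020). The product of the two regrets is then of order $HSAT$, which is $S$ times the optimal value.

Our main idea is that the agent need not examine every state closely. It starts short randomized experiments, which we call audits, at random steps. A state is thus examined in proportion to the regret it can cause. The difficulty is that in an MDP an audit may change the trajectory, so that its state is not visited again and the audit never ends. Contexts that ignore the actions leave only a few audits unfinished. A backlog of audits is therefore itself evidence against the bandit model, and this observation replaces any mixing assumption.

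We describe the setting and the algorithm, then state and prove the main result. The appendices contain the lower bounds, the episodic case and function approximation.

## 2 Notation and Setup

There are $S$ states, $A\ge2$ actions and a known number $T$ of steps. At step $t$ the agent observes $s_t$, plays $a_t$, and observes a reward $y_t\in[0,1]$ and the state $s_{t+1}$. Given the past and $(s_t,a_t)$, the reward has mean $r(s_t,a_t)$ for an unknown function $r$. The *myopic gap* is $\Delta(s,a)=\max_{a'}r(s,a')-r(s,a)$, and we write $\Delta_t=\Delta(s_t,a_t)$.

In an MDP the conditional law of $(y_t,s_{t+1})$ depends only on $(s_t,a_t)$. We write $p(s,a)$ for the next state distribution, $p_t=p(s_t,a_t)$, and $p\varphi$ for the mean of $\varphi$ under $p$. For $H\ge1$, an *MDP of span $H$* is a weakly communicating MDP whose optimal bias $h$ can be shifted to take values in $[0,H]$. With $\rho$ the optimal gain,

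$$\rho+h(s)=\max_a\{r(s,a)+p(s,a)h\}.\tag{1}$$

The regret is $\sum_t(\rho-r(s_t,a_t))$. We also define

$$u_t(\cdot)=h(\cdot)-h(s_t),\qquad g_t=\rho-r(s_t,a_t)-p_tu_t\ge0,\qquad G_n=\sum_{t\le n}g_t .$$

Fix $\delta\in(0,1/2]$ and let $L=\lceil C_0\ln(SAT/\delta)\rceil$ for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $L$. The notation $\lesssim$ hides absolute constants that do not depend on $C_0$. Thus, for example, $x\lesssim y/\sqrt L$ implies $x\le y/2$.

## 3 Bandits with Arbitrary Contexts

In a *contextual bandit* the states $s_1,\dots,s_{T+1}$ are an arbitrary sequence that is fixed in advance and revealed one at a time. The regret is $\sum_t\Delta_t$. By conditioning, this includes every random sequence that is independent of the agent's coins and of the reward noise. A *multi-armed bandit* is a contextual bandit in which $r(s,a)$ does not depend on $s$.

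Neither contextual bandits nor MDPs contain the other class. The agent is not told which one it faces.

## 4 Auditing a Bandit Algorithm

The main component is a procedure, MONITOR, that runs a base bandit algorithm and may raise an alarm. It takes a budget $b$ with $\sqrt{AT}\le b\le T$.

**Value learners.** For every $\eta\in\{1,2,4,\dots\}$ with $\eta\le\sqrt T$, MONITOR keeps a temporal difference estimate $V_t$ with values in $[0,\eta]$, starting from $V_1=0$. Let $\bar y_t$ be the mean of $y_1,\dots,y_t$. Only the entry $s_t$ is updated:

$$\psi_t=y_t-\bar y_t+V_t(s_{t+1})-V_t(s_t),\qquad V_{t+1}(s_t)=\operatorname{clip}_{[0,\eta]}\big(V_t(s_t)+\sqrt{S/T}\,\psi_t\big).$$

Let $n_t$ count the visits to $(s_t,a_t)$ before step $t$. Let $\hat p_t$ be the empirical next state distribution of those visits, with $\hat p_t=0$ if there are none. Each learner has its own copy of the following quantities:

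$$f_t(\cdot)=V_t(\cdot)-V_t(s_t),\qquad \sigma_t^2=1+\min\Big\{\eta^2,\ 2\hat p_tf_t^2+\frac{SL\eta^2}{\max(1,n_t)}\Big\},$$

$$F_n=\sum_{t\le n}f_t(s_{t+1})^2,\qquad \Sigma_n=\sum_{t\le n}\sigma_t^2,\qquad B_n=b+\sqrt{SA\Sigma_n}+\frac{A\Sigma_n}{b}.$$

**Audits.** An audit has a home state, an integer width $w\ge1$, a scale $\sigma\ge1$ and a list of test functions of the next state. Its margin is $m=L^2\sigma w$. Initially all actions are alive and its clock is zero. Each time it is *served*, the audit does the following.

- It plays a uniformly random alive action and advances its clock by one over the number of alive actions.
- It adds the reward to the running total of the action played.
- It drops every action whose total trails the largest alive total by more than $m$.

The audit *finishes* when its clock reaches $w^2$. This takes at most $Aw^2$ services, and the clock never exceeds $2w^2$.

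For two actions $a,a'$, consider the services at whose start both are alive. Let $k_{aa'}$ be the clock time accumulated on those services. With $\xi_t=\mathbf 1\{a_t=a\}-\mathbf 1\{a_t=a'\}$ and a test function $\varphi$, form over the same services

$$M=\sum\xi_t\varphi(s_{t+1}),\qquad U=\sum\xi_t^2\varphi(s_{t+1})^2 .$$

The audit *rejects* if $M^2>3L(1+U)$ for some $a,a',\varphi$.

> **Algorithm 1: MONITOR.** Input: a base algorithm, a budget $b$, and whether the flat test is on.
>
> Give each state a first-in first-out queue. If $w_0=\lfloor\sqrt{T/A}/S\rfloor\ge1$, put in each queue one *initial audit* of width $w_0$ and scale 1, whose test functions are the indicators of the $S$ states. For $t=1,\dots,T$:
>
> 1. If the queue of $s_t$ is empty, let the base algorithm act and give it the reward. This is a *base step*. Otherwise serve the front audit and, unless it has finished, move it to the back.
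> 2. For every learner and every $w\in\{1,2,4,\dots\}$ with $A\sigma_tw\le b$, toss a coin with success probability $\sigma_t/(L^3wB_t)$. On success, append to the queue of $s_t$ a *random audit* of width $w$, scale $\sigma_t$ and test function $f_t$. Then update the learners.
> 3. Raise the alarm and stop if
>    - (A1) some audit rejects, or
>    - (A2) more than $L^2$ random audits are open, or
>    - (A3) the flat test is on and some learner has $F_t>L^5(\eta b+\eta^2\sqrt{ST})$.

A random audit created at a base step $t$ *complains* if it drops $a_t$. A random audit is *open* if it is unfinished or has complained.

The full algorithm, AUDIT$(\beta)$, has three stages and moves to the next stage at each alarm.

1. Run MONITOR on a UCB algorithm that ignores the state, with $b=\min\{T,L\sqrt{AT}\}$ and the flat test on.
2. Run a fresh MONITOR on one UCB algorithm per state, with $b=\min\{T,L\beta\}$ and the flat test off.
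3. Run the MDP algorithm FOCUS of Zamir et al. (2026), as described in Section 6.5.

## 5 Theoretical Results

**Theorem 1.** *Let $\sqrt{SAT}\le\beta\le T$. With probability at least $1-O(\delta)$, the regret of AUDIT$(\beta)$ is*

$$\underbrace{\tilde O(\sqrt{AT})}_{\text{multi-armed bandit}},\qquad\underbrace{\tilde O(\beta)}_{\text{contextual bandit}},\qquad\underbrace{\tilde O\Big(\beta+\sqrt{HSAT}+\frac{AHT}{\beta}+H^2S^4A\Big)}_{\text{MDP of span }H}.$$

Taking $\delta=1/T$ gives the same bounds in expectation. The term $AHT/\beta$ is necessary, even for an algorithm that knows $H$.

**Theorem 2.** *Let $S\ge2$, $1\le H\le T$ and $0<\beta\le A\sqrt{HT}/250$. If an algorithm has expected regret at most $\beta$ on every contextual bandit, then on some MDP of span $H$ its expected regret is $\Omega(\min\{T,AHT/\beta\})$.*

For larger $\beta$, the term $AHT/\beta$ is dominated by the minimax lower bound $\Omega(\sqrt{HSAT})$ (Jaksch et al., 2010). The lower bounds for the two bandit classes are $\Omega(\sqrt{AT})$ and $\Omega(\sqrt{SAT})$ (Bubeck and Cesa-Bianchi, 2012). Letting $\beta$ range from $\sqrt{SAT}$ to $\sqrt{HSAT}$ in Theorem 1 therefore traces all optimal trade-offs, up to logarithmic factors and the lower order term.

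The choice $\beta=\sqrt{SAT}$ does not depend on $H$. It shows that, among algorithms that are minimax optimal on contextual bandits, the best dominant term on MDPs is

$$\tilde\Theta\big(\sqrt{HSAT}+H\sqrt{AT/S}\big).$$

Insisting on the MDP rate can instead be expensive. Take $S=A=2$ and $H=T^{1/3}$ in Theorem 2. Any algorithm with the guarantee $\tilde O(\sqrt{HT}+H^2)$ of Zamir et al. (2026) has regret $\tilde\Omega(T^{2/3})$ on some bandit with two contexts.

Appendix B proves the same trade-off for stationary episodic MDPs of horizon $H$, the setting of Zanette and Brunskill (2018).

Our last theorem allows an arbitrary state space. The agent is given a finite class $\mathcal R$ of $[0,1]$-valued reward functions that contains $r$. It is also given a finite nonempty class $\mathcal F$ of pairs $(h,\pi)$, where $h$ maps states to $[0,H]$ and $\pi$ maps states to actions. An MDP is *realizable* if some pair in $\mathcal F$ solves (1) with $\pi$ attaining the maximum. Let $d=\ln(T|\mathcal R||\mathcal F|/\delta)$.

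**Theorem 3.** *For $T\ge2$ there is an algorithm with the following guarantees, each with probability at least $1-O(\delta)$. On a contextual bandit it raises no alarm and has regret $O(\sqrt{ATd}\,\ln T)$. On a realizable MDP its regret until the alarm, or until step $T$ if there is none, is $O(H\sqrt{ATd}\,\ln^2T)$.*

Any reinforcement learning algorithm can be started at the alarm. It then inherits the contextual bandit rate at an additive cost of $\tilde O(H\sqrt{ATd})$. No Bellman rank, completeness or coverage condition is needed.

## 6 Analysis

We say that a base algorithm *has regret $b$ on a set $\mathcal R$* of reward functions if the following holds for every $r\in\mathcal R$. On any adaptively generated sequence of at most $T$ contexts, its myopic gaps sum to at most $b$ with probability $1-\delta$. Let $\tau$ be the step at which MONITOR raises the alarm, with $\tau=T+1$ if it never does.

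**Proposition 4.** *With probability at least $1-2\delta$, MONITOR satisfies the following.*

*(a) Suppose that the base algorithm has regret $b$ on $\mathcal R$ and that the environment is a contextual bandit with $r\in\mathcal R$. If the flat test is on, suppose also that it is a multi-armed bandit. Then there is no alarm and the regret is $O(L^3b)$.*

*(b) In any contextual bandit or MDP, $\sum_{t<\tau}\Delta_t=\tilde O(b+\sqrt{SAT})$.*

*(c) In an MDP of span $H$, for every $n<\tau$ the regret of the first $n$ steps is*
$$\tilde O\big(b+\sqrt{HSAT}+AHT/b+H^2S^4A\big).$$
*If the flat test is on, the term $AHT/b$ can be omitted.*

### 6.1 The Failure Event and a Single Audit

We use two standard martingale bounds, the multiplicative Chernoff bound and the inequality of Freedman (1975). Let $X_t$ be adapted with conditional means $\bar X_t$. With high probability, the following hold for all prefixes simultaneously.

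- **(C1)** If $0\le X_t\le c$, then $\sum X_t\le2\sum\bar X_t+cL$ and $\sum\bar X_t\le2\sum X_t+cL$.
- **(C2)** If $|X_t|\le c$, then $|\sum(X_t-\bar X_t)|\lesssim\sqrt{L\sum\mathbb E[X_t^2\mid\text{past}]}+cL$. In particular, a sum of $n$ centered terms is $\lesssim c\sqrt{Ln}$.

We apply these bounds, and Ville's inequality in Lemma 9, to polynomially many sequences, all stopped at $\tau$. For large $C_0$ they all hold outside a failure event of probability $\delta$. We work outside that event from now on.

We also use two deterministic facts. There are at most $L^2$ pairs $(\eta,w)$, and every learner satisfies $\sum_t\sigma_t^2/\Sigma_t\le1+\ln\Sigma_T\le L$.

**Lemma 5 (Rewards).** *Consider an audit with home state $s$. If it drops $a$ at clock time $k$, then $k\Delta(s,a)\ge m/2$. If $k_a$ is the clock time accumulated while $a$ is alive, then $k_a\Delta(s,a)\le2m$.*

*Proof.* While $a$ and $a'$ are alive, the difference of their totals has cumulative conditional mean $k(r(s,a)-r(s,a'))$. Its cumulative conditional second moment is at most $2k\le4w^2$. By (C2) it deviates from that mean by $O(Lw)$, hence by at most $m/2$. This proves the first claim, and shows that an action of gap zero is never dropped.

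Comparing with such an action, any $a$ that is still alive at clock time $k$ has $k\Delta(s,a)\le3m/2$. One more service adds at most $1\le m/2$. ∎

**Lemma 6 (Transitions).** *In an MDP, consider an audit with home state $s$ that has not rejected. Let $p=p(s,a)$, $p'=p(s,a')$ and $k=k_{aa'}>0$. If a test function has $\|\varphi\|_\infty\le c$ with $c\ge1$, then*

$$|(p-p')\varphi|\lesssim\sqrt{\frac{L(p\varphi^2+p'\varphi^2)}{k}}+\frac{cL}{k}.$$

*Proof.* Let $v=p\varphi^2+p'\varphi^2$. The conditional means of the terms of $M$ sum to $k(p-p')\varphi$, and those of $U$ sum to $kv$. By (C1), $U\le2kv+c^2L$. The audit has not rejected, so $|M|\lesssim\sqrt{Lkv}+cL$. By (C2), $|M-k(p-p')\varphi|$ obeys the same bound. ∎

### 6.2 Accuracy of the Value Learners

Without mixing, $V_t$ need not converge to $h$. We show that its increments along the trajectory are nevertheless accurate as long as the regret is small.

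**Lemma 7.** *For every learner $\eta$ and every $n$:*

*(a) On every trajectory, $F_n\lesssim\eta T+\eta^2\sqrt{ST}$.*

*(b) In an MDP of span $H\le\eta$,*
$$\sum_{t\le n}(f_t-u_t)(s_{t+1})^2\lesssim L\big(\eta G_n+\eta^2\sqrt{ST}\big).$$
*The same holds in a multi-armed bandit with $h=0$, $\rho=\max_ar(a)$ and $g_t=\Delta_t$.*

*Proof.* Let $h$ be any function with values in $[0,\eta]$, and put $W_t=V_t-h$ and $\alpha=\sqrt{S/T}$. We have $|\psi_t|\le2\eta$, and clipping does not increase the distance to $h$. Hence
$$\|W_{t+1}\|_2^2\le\|W_t\|_2^2+2\alpha W_t(s_t)\psi_t+4\alpha^2\eta^2 .$$
Summing this inequality, and reading off the size of one update, gives

$$-\sum_{t\le n}W_t(s_t)\psi_t\lesssim\eta^2\sqrt{ST},\qquad\|V_{t+1}-V_t\|_\infty\lesssim\eta\sqrt{S/T}.\tag{2}$$

The rest of the proof uses the update rule only through (2).

Write $\psi_t=D_t+c_t$, where
$$D_t=W_t(s_{t+1})-W_t(s_t),\qquad c_t=y_t-\bar y_t+h(s_{t+1})-h(s_t).$$
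Then $D_t^2=-2W_t(s_t)D_t+W_t(s_{t+1})^2-W_t(s_t)^2$. The last two terms telescope up to the change from $W_t$ to $W_{t+1}$. By (2), their sum is $O(\eta^2\sqrt{ST})$. Therefore

$$\sum_{t\le n}D_t^2\le O(\eta^2\sqrt{ST})+2\sum_{t\le n}W_t(s_t)c_t.\tag{3}$$

For (a), take $h=0$, so that $D_t=f_t(s_{t+1})$ and $|c_t|\le1$.

For (b), take the true bias, so that $D_t=(f_t-u_t)(s_{t+1})$. Then $c_t=\zeta_t-g_t+(\rho-\bar y_t)$, where $\zeta_t=y_t+u_t(s_{t+1})-\rho+g_t$ is a martingale difference bounded by $2\eta$. Moreover,
$$t(\rho-\bar y_t)=G_t-\sum_{i\le t}\zeta_i+h(s_{t+1})-h(s_1).$$
By (C2), $\sum_{t\le n}|\rho-\bar y_t|\lesssim LG_n+\eta\sqrt{LT}$ and $|\sum_{t\le n}W_t(s_t)\zeta_t|\lesssim\eta^2\sqrt{LT}$. Substituting in (3) proves (b). ∎

### 6.3 Regret Analysis on Bandits

**Lemma 8 (Cost of the audits).** *In any environment, the myopic gaps of the steps that serve audits sum to $O(L^3b)$.*

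*Proof.* The conditional expected gaps of the services of one audit sum to $\sum_ak_a\Delta(s,a)$. This is at most $2Am$ by Lemma 5. It therefore suffices, by (C1), to bound the sum of $Am$ over all audits.

The initial audits contribute at most $SAL^2w_0\le L^2b$. Each random audit has $Am\le L^2b$. The conditional means of their contributions sum to at most

$$\sum_{\eta,w,t}AL^2\sigma_tw\cdot\frac{\sigma_t}{L^3wB_t}\le\sum_{\eta,w}\frac bL\sum_t\frac{\sigma_t^2}{\Sigma_t}\le L^2b.$$

By (C1), the random audits contribute $O(L^3b)$. ∎

At the start of every step $t\le\tau$, each queue holds at most $L^2+1$ audits. Hence an unfinished audit is served at least once in every $L^2+1$ visits to its home state.

**Lemma 9 (No false alarm).** *Under the assumptions of Proposition 4(a), there is no alarm if the base algorithm meets its guarantee.*

*Proof.* **Rule (A1).** The states are fixed in advance, so $\xi_t\varphi(s_{t+1})$ is conditionally symmetric. Thus $\exp(\lambda M-\lambda^2U/2)$ is a supermartingale for every $\lambda$. Averaging over a standard Gaussian $\lambda$ gives the supermartingale
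$$(1+U)^{-1/2}\exp\big(M^2/(2+2U)\big)$$
(de la Peña et al., 2004). By Ville's inequality it stays below $e^L$. Since $U\le T^2$, we get $M^2\le3L(1+U)$.

**Rule (A2), unfinished audits.** Let $I_{t,w}$ be the set of steps $i\le t$ such that $s_i$ is visited fewer than $(L^2+1)Aw^2$ times during $(i,t]$. A random audit of width $w$ that is unfinished after step $t$ was created at a step in $I_{t,w}$. This set has at most $2L^2SAw^2$ elements, and it is *deterministic* because the states are fixed in advance. For each learner, the Cauchy–Schwarz inequality gives

$$\sum_{i\in I_{t,w}}\frac{\sigma_i}{L^3wB_i}\le\frac{\sqrt{|I_{t,w}|}}{L^3w\sqrt{SA}}\Big(\sum_i\frac{\sigma_i^2}{\Sigma_i}\Big)^{1/2}\le\sqrt2\,L^{-3/2}.$$

Sum over $(\eta,w)$ and apply (C1). At most $O(L)$ random audits are unfinished after step $t$.

**Rule (A2), complaints.** By Lemma 5, an audit created at a base step $t$ can complain only if $2w^2\Delta_t\ge L^2\sigma_tw/2$. This implies $\sigma_t/w\le\Delta_t$. Each coin with this property succeeds with probability at most $\Delta_t/(L^3b)$. By the base guarantee, these probabilities sum to at most one. By (C1), there are $O(L)$ complaints. In total $O(L)$ audits are open, which is fewer than $L^2$.

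**Rule (A3).** Lemma 8 and the base guarantee give $\sum_t\Delta_t\lesssim L^3b$. In a multi-armed bandit, Lemma 7(b) then gives $F_t\lesssim L^4(\eta b+\eta^2\sqrt{ST})$, which is below the threshold. ∎

Lemmas 8 and 9 prove Proposition 4(a).

### 6.4 Regret Analysis before the Alarm

#### 6.4.1 Counting Audits That Cannot Close

The next lemma turns rule (A2) into a regret bound. It makes no assumption on how the trajectory responds to the audits.

**Lemma 10.** *Fix a learner. Let $x_t\in[0,\sigma_t]$ be determined before the coins of step $t$ are tossed. Suppose that, whenever $t<\tau$ and $x_t>0$, any audit of this learner created at step $t$ with width $w\ge\sigma_t/x_t$ stays open through step $\tau-1$. Then $\sum_{t\le n}x_t\lesssim L^5B_n$ for every $n<\tau$.*

*Proof.* For $x_t>0$, let $w_t$ be the power of two in $[\sigma_t/x_t,2\sigma_t/x_t)$. If $A\sigma_tw_t>b$, then $x_t<2A\sigma_t^2/b$. Such steps contribute at most $2B_n$.

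At every other step with $x_t>0$, an audit of width $w_t$ is created with probability at least $x_t/(2L^3B_t)$. All these audits stay open, so at most $L^2$ of them are created by step $n$. By (C1), their creation probabilities sum to at most $3L^2$. The claim follows from $B_t\le B_n$. ∎

*Proof of Proposition 4(b).* Use the learner $\eta=1$. It has $\Sigma_n\le2T$, so $B_n\lesssim b+\sqrt{SAT}$. Set $x_t=\Delta_t/(3L^2)$ on base steps and $x_t=0$ otherwise.

If an audit created at a base step $t$ finishes without complaining, Lemma 5 gives $w^2\Delta_t\le2L^2\sigma_tw$. This is impossible for $w\ge\sigma_t/x_t$. Lemma 10 therefore bounds the gaps of the base steps, and Lemma 8 bounds the rest. ∎

#### 6.4.2 Steps with a Large Long-Term Gap

Now consider an MDP of span $H$. Round $H$ up to a power of two. If $T<4L^6H^2S^4A$, then Proposition 4(c) is trivial. Assume the opposite, so that

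$$w_0\ge\frac{\sqrt{T/A}}{2S}\ge L^3HS.$$

Use the learner $\eta=H$, and define
$$K=\min\{L^3H^2,\ w_0/S\}\ge L^3H,\qquad e_t=p_t(f_t-u_t)^2 .$$
Applying (C1) to each transition count gives

$$p_tf_t^2\le\sigma_t^2\lesssim1+p_tf_t^2+\frac{SLH^2}{\max(1,n_t)}.\tag{4}$$

Lemma 7(b) and (C1) give

$$\sum_{t\le n}e_t\lesssim L\big(HG_n+H^2\sqrt{ST}\big).\tag{5}$$

Let $N_t$ count the visits to $s_t$ before step $t$. With the convention $1/0=\infty$, define

$$\varepsilon_t=\min\Big\{1,\frac{2L^3SA}{N_t}\Big\}+\frac{SL}{w_0^2},\qquad\text{so that}\qquad\sum_t\varepsilon_t\lesssim L^4S^3A.\tag{6}$$

Call step $t$ *exposed* if $g_t>L(\Delta_t+e_t/K+K\varepsilon_t)$. The gap of such a step is explained neither by the immediate reward nor by estimation error.

**Lemma 11.** *If $t<\tau$ is exposed, then $g_t\le L\sigma_t$. Moreover, no audit of the learner $H$ that is created at step $t$ with $w\ge L\sigma_t/g_t$ finishes before step $\tau$.*

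*Proof.* Let $a^*$ attain the maximum in (1) at $s_t$. Write $p=p_t$, $p^*=p(s_t,a^*)$, $\Delta^*=\Delta(s_t,a^*)$, $\sigma=\sigma_t$ and $\Gamma=g_t+\Delta^*$. By (1),

$$(p^*-p)u_t=\Gamma-\Delta_t.\tag{7}$$

**Step 1: the initial audit shows that $p$ and $p^*$ are close.** Let $k$ be the value of $k_{a_ta^*}$ in the initial audit of $s_t$ just before step $t$. Put $\chi=\min\{1,SL/k\}$. For $k>0$, Lemma 6 applied to the indicator of $s'$ implies first that $p^*(s')\lesssim p(s')+L/k$, and then that
$$|p^*(s')-p(s')|\lesssim\sqrt{Lp(s')/k}+L/k.$$
Sum over $s'$ and use the Cauchy–Schwarz inequality. For every $\varphi$ with $\|\varphi\|_\infty\le2H$,

$$|(p^*-p)\varphi|\lesssim\sqrt{\chi\,p\varphi^2}+H\chi,\qquad p^*\varphi^2\lesssim p\varphi^2+H^2\chi.\tag{8}$$

Both bounds are trivial when $\chi=1$. To bound $\chi$, we distinguish three cases.

- If one of the two actions has been dropped, Lemma 5 gives $k\ge L^2w_0/(2\Gamma)$, because $\max\{\Delta_t,\Delta^*\}\le\Gamma$.
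- If both are alive and the audit has finished, then $k\ge w_0^2$.
- Otherwise the audit, which started at the front of its queue, has been served at least $N_t/(L^2+1)$ times. Then $k\ge N_t/(2L^2A)$.

Hence $\chi\le\varepsilon_t+2S\Gamma/(Lw_0)$. The step is exposed and $K\le w_0/S$, so

$$H\chi\le K\chi\le3\Gamma/L.\tag{9}$$

**Step 2: the function $f_t$ separates the two actions.** By (8) and (9),
$$|(p^*-p)(f_t-u_t)|\lesssim e_t/K+K\chi\lesssim\Gamma/L.$$
Also $\Delta_t\le\Gamma/L$. With (7), this gives

$$(p^*-p)f_t\ge\Gamma/2.\tag{10}$$

Now apply (8) to $f_t$. By (4), (9) and (10), we get $\Gamma\lesssim\sigma\sqrt\chi$. In particular $g_t\le L\sigma$. Squaring and using (9) gives $H\Gamma\lesssim\sigma^2$. The second bound in (8) then gives $p^*f_t^2\lesssim\sigma^2$.

**Step 3: a finished audit would have rejected.** Suppose that the audit in the statement finishes before $\tau$. Let $k'$ be its final value of $k_{a_ta^*}$. By Lemma 5 and $w\ge L\sigma/\Gamma$,

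$$k'\ge\min\Big\{w^2,\frac{L^2\sigma w}{2\Gamma}\Big\}\ge\frac{L^2\sigma^2}{\Gamma^2}.$$

The audit has not rejected, so Lemma 6 and (10) give

$$\Gamma\lesssim\sigma\sqrt{\frac L{k'}}+\frac{HL}{k'}\le\frac{\Gamma}{\sqrt L}+\frac{H\Gamma^2}{L\sigma^2}\lesssim\frac{\Gamma}{\sqrt L}.$$

This is impossible, since $\Gamma>0$. ∎

#### 6.4.3 Summing the Contributions

*Proof of Proposition 4(c).* Fix $n<\tau$. By Lemma 11, Lemma 10 applies with $x_t=g_t/L$ on exposed steps and $x_t=0$ elsewhere. Adding the steps that are not exposed,

$$G_n\lesssim L^6B_n+L\sum_{t\le n}\Delta_t+\frac LK\sum_{t\le n}e_t+LK\sum_{t\le n}\varepsilon_t.\tag{11}$$

The second term is $\tilde O(b+\sqrt{SAT})$ by part (b). The fourth is $\tilde O(H^2S^3A)$ by (6). By (5) and the definition of $K$, the third is

$$\lesssim G_n/L+\sqrt{ST}+L^2H^2S^{5/2}\sqrt A .$$

The term $G_n/L$ is absorbed by the left side of (11).

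For the first term, (4) and (C1) give $\Sigma_n\lesssim T+F_n+L^2H^2S^2A\lesssim T+F_n$. Lemma 7(a) gives $F_n\lesssim HT$. Therefore
$$B_n\lesssim b+\sqrt{HSAT}+AHT/b.$$
If the flat test is on, then $F_n\le L^5(Hb+H^2\sqrt{ST})$. Since $b\ge\sqrt{AT}$, in that case $A\Sigma_n/b\lesssim b+L^5(AH+H^2\sqrt{SA})$. This proves the claimed bounds for $G_n$.

Finally, the regret of the first $n$ steps equals

$$G_n+h(s_{n+1})-h(s_1)-\sum_{t\le n}\big(u_t(s_{t+1})-p_tu_t\big).$$

We have $\sum_{t\le n}p_tu_t^2\le2\Sigma_n+2\sum_{t\le n}e_t\lesssim LH(T+G_n)$. By (C2), the last sum in the regret is $O(L\sqrt{HT}+G_n+L^2H)$. ∎

### 6.5 Proof of Theorem 1

The standard analysis of UCB shows that the first base algorithm has regret $L\sqrt{AT}$ on rewards that do not depend on the state. Likewise, the second has regret $L\sqrt{SAT}$ on all rewards. Both bounds hold for adaptively generated contexts. We apply Proposition 4 to each stage, conditionally on the history at its start.

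On a multi-armed bandit the first stage never ends, by part (a). On a contextual bandit the first stage costs $\tilde O(\sqrt{SAT})$ by part (b). The second stage never ends and costs $\tilde O(\beta)$ by part (a). On an MDP, part (c) bounds both stages, and the first has no term $AHT/b$. Each alarm step costs at most one.

For the third stage we use the following result of Zamir et al. (2026). On a weakly communicating MDP of span $H$ with known rewards, FOCUS has regret $\tilde O(\sqrt{HSAT}+H^2S^3A)$ with probability $1-\delta$, without knowing $H$.

To make the rewards known, append to $s_{t+1}$ a bit that equals one with probability $y_t$, and let the reward of a state be its bit. The new MDP is weakly communicating, with $2S$ states, gain $\rho$ and span at most $H+1$. By (C2), its regret differs from the original regret by $O(\sqrt{LT})$. The third stage runs FOCUS on this MDP for the remaining steps. ∎

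## 7 Discussion, Related Work and Future Work

Minimax regret without knowledge of the span was obtained by Boone and Z. Zhang (2024) and sharpened by Zamir et al. (2026). Theorem 2 shows that no refinement of their analyses can give the bandit rate for general contexts. Work on exogenous MDPs (Sinclair et al., 2023; Maran et al., 2026) obtains better rates when the agent is told which variables it cannot influence. Here the agent must establish that itself.

Misspecification tests are used to select among reward models by Foster et al. (2019) and Chatterji et al. (2020). Lower bounds on a product of regrets appear in Lattimore (2015) and Marinov and Zimmert (2021). Our lower bound applies Lattimore's argument to a variant of the two-state chain of Jaksch et al. (2010). The main contribution is the matching upper bound.

Several of its ingredients are known. Exploration started at random times on many scales comes from non-stationary bandits (Auer et al., 2019; Wei and Luo, 2021). Each audit combines action elimination (Even-Dar et al., 2006) with a classical randomization test. The link between temporal difference learning and squared value increments appears in Ollivier (2018) and Liu and Olshevsky (2021). Theorem 3 builds on inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). To our knowledge, the backlog alarm and its use in place of mixing are new.

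The $\sqrt{AT}$ rate in Theorem 1 relies on the states being uncontrolled. Proposition 12 in Appendix A treats rewards that depend only on the action in an MDP whose states the agent can steer. There, a minimax optimal MDP algorithm must pay $\tilde\Omega(\sqrt{SAT})$. Together, these results answer the multi-armed bandit question of Zanette and Brunskill (2018) under both readings.

We have not optimized the logarithmic factors or the power of $S$ in the lower order term. The algorithm of Theorem 3 enumerates its function classes, and we do not show that its dependence on $d$ is optimal on MDPs. Partially observable environments are not treated.

## 8 Conclusion

An agent does not need to be told whether its actions affect the state. It can keep the bandit rate for every context sequence, and the only obstruction is that the product of its bandit and MDP regrets must be at least of order $AHT$. This cost does not grow with the number of states. With function approximation, realizability is enough to detect that a bandit algorithm should be abandoned before much reward is lost.

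## References

- Abe, N. and Long, P. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- Boone, V. and Zhang, Z. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.
- Bubeck, S. and Cesa-Bianchi, N. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning, 2012.
- Chatterji, N., Muthukumar, V., and Bartlett, P. OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. AISTATS, 2020.
- de la Peña, V., Klass, M., and Lai, T. L. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Annals of Probability, 2004.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
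- Foster, D., Krishnamurthy, A., and Luo, H. Model selection for contextual bandits. NeurIPS, 2019.
- Foster, D. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- Freedman, D. On tail probabilities for martingales. Annals of Probability, 1975.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- Lattimore, T. The Pareto regret frontier for bandits. NeurIPS, 2015.
- Liu, R. and Olshevsky, A. Temporal difference learning as gradient splitting. ICML, 2021.
- Maran, D., Salaorni, D., and Restelli, M. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.
- Marinov, T. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- Ollivier, Y. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.
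- Pacchiano, A., Dann, C., Gentile, C., and Bartlett, P. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- Sinclair, S. et al. Hindsight learning for MDPs with exogenous inputs. ICML, 2023.
- Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- Zamir, G., Zurek, M., and Chen, Y. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
- Zanette, A. and Brunskill, E. Problem dependent reinforcement learning bounds which can identify bandit structure in MDPs. ICML, 2018. arXiv:1911.00954.
- Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. ICML, 2019.
- Zhang, K., Gottesman, O., and Doshi-Velez, F. A Bayesian approach to learning bandit structure in Markov decision processes. arXiv:2208.00250, 2022.
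- Zhang, Z., Ji, X., and Du, S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

## A Lower Bounds

All our lower bounds use one change of measure. Suppose that $J$ alternatives each differ from a reference environment at a single state-action pair, and that these pairs are distinct. Suppose that each pair has myopic gap $\Delta$ in the reference. Suppose also that one observation at the pair has KL divergence at most $\kappa$ from the reference to the alternative.

Let $N_j$ count the visits to the $j$th pair. If the expected sum of myopic gaps in the reference is at most $\beta$, then some $j$ satisfies

$$\mathbb E_0N_j\le\frac{\beta}{J\Delta},\qquad\operatorname{TV}(\mathbb P_0,\mathbb P_j)\le\sqrt{\frac{\kappa\beta}{2J\Delta}}.\tag{12}$$

The second bound follows from the first by the chain rule and Pinsker's inequality. For Bernoulli laws we use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

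*Proof of Theorem 2.* Set $\theta=1/(2H)$, $\Delta=\min\{1/10,\ AH/(3200\beta)\}$ and $\epsilon=5\Delta$. The reference has states 0 and 1, starts in state 0, and switches state with probability $\theta$ under every action. State 1 pays 1. In state 0, action 1 pays $\Delta$ and the others pay 0. Any further states are copies of state 0 that are never entered. The reference is a mixture of contextual bandits, so its expected sum of myopic gaps is at most $\beta$.

In alternative $j\in\{2,\dots,A\}$, action $j$ leaves state 0 with probability $\theta(1+\epsilon)\le3/4$. Equation (1) is solved by

$$\rho=\frac{1+\epsilon}{2+\epsilon},\qquad h(0)=0,\qquad h(1)=\frac1{\theta(2+\epsilon)}\le H.$$

In state 0, every action other than $j$ has $g_t\ge\epsilon/(2+\epsilon)-\Delta\ge\Delta$.

Apply (12) with $J\ge A/2$ and $\kappa=4\theta\epsilon^2=50\Delta^2/H$. The assumptions on $\beta$ and $H$ give $\mathbb E_0N_j\le T/8$ and total variation at most $1/8$. The number $N$ of visits to state 0 has $\mathbb E_0N\ge T/2$. Hence $\mathbb E_j[N-N_j]\ge T/4$. Since $h(s_1)=0$, the expected regret in alternative $j$ is at least $\mathbb E_jG_T\ge\Delta T/4$. ∎

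These instances are realizable with $|\mathcal R|=1$ and $|\mathcal F|\le A$. One can start FOCUS at the alarm of Theorem 3 and apply the same lower bound. This shows that the cost $H\sqrt{AT}$ in that theorem cannot be improved by more than logarithmic factors.

**Proposition 12.** *Let $A\ge3$ and $S^2A\le\beta\le SA\sqrt T/90$. Suppose that an algorithm has expected regret at most $\beta$ on every communicating MDP whose mean reward depends only on the action. Then its expected regret is $\Omega(SAT/\beta)$ on some MDP of span 1.*

*Proof.* Put the states on a cycle and set $\Delta=SA/(600\beta)$. Action 2 moves one step along the cycle, and the other actions stay in place. Rewards are Bernoulli, with mean $1/2+\Delta$ for action 1 and $1/2$ for the others.

Each alternative raises the mean of one pair $(s,a)$ with $a\ge3$ to $1/2+2\Delta$. Its optimal bias is $-2\Delta$ times the number of moves needed to reach $s$, so its span is at most $2\Delta S\le1$.

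Apply (12) with $J\ge SA/3$ and $\kappa=22\Delta^2$. It gives $\mathbb E_0N_j\le T/4$ and total variation at most $1/4$. In alternative $j$, at least $T/2$ steps in expectation each lose at least $\Delta$. ∎

## B Stationary Episodic MDPs

Now let episodes have a known length $H$ that divides $T$. In an MDP, $p$ and $r$ are stationary and each episode starts from a fixed distribution $p_0$. As in Zanette and Brunskill (2018), the agent observes a successor $s'_t\sim p_t$ at every step, including the last step before a reset. The regret is $\sum_kV_1^*(s_{1k})-\sum_tr(s_t,a_t)$, where $s_{1k}$ is the first state of episode $k$. In a contextual bandit, all states and successors are fixed in advance.

**Corollary 13.** *In this setting, Theorem 1 holds with lower order term $H^3S^4A$. Conversely, let $S\ge3$, $H\ge2$ and $AH^2\le\beta\le A\sqrt{HT}/250$. Expected regret at most $\beta$ on all contextual bandits forces expected regret $\Omega(AHT/\beta)$ on some episodic MDP.*

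*Proof.* **Upper bound.** Let $i_t$ be the position of step $t$ in its episode. The pairs $(s_t,i_t)$ form an MDP with $SH$ states. It satisfies (1) with
$$\rho=p_0V_1^*/H,\qquad h(s,i)=V_i^*(s)-(H-i+1)\rho,$$
and $h$ has range at most $H$. Run the value learners on these pairs. Replace $S$ by $SH$ in their step size and in rule (A3). Lemma 7 uses only (1), so it holds with the same replacement.

Keep the queues and transition counts indexed by $s$ alone, and use $s'_t$ in the counts, the tests and $F_n$. For $i_t<H$, let

$$f_t(\cdot)=V_t(\cdot,i_t+1)-V_t(s_t,i_t),\qquad u_t(\cdot)=h(\cdot,i_t+1)-h(s_t,i_t).$$

For $i_t=H$, let $f_t=u_t=0$. Let $g_t$ be the gap in the MDP on pairs, which equals $\Delta_t$ when $i_t=H$. The sums of $f_t(s'_t)^2$ and $(f_t-u_t)(s'_t)^2$ are parts of the sums bounded by Lemma 7. Identity (7) holds at every step. The proofs of Lemmas 5, 6 and 8–11 therefore carry over.

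In Section 6.4, assume $T\ge4L^6H^3S^4A$. Each $H^2\sqrt{ST}$ becomes $H^2\sqrt{SHT}$. We still have $F_n\lesssim HT$, and the terms that change are $\tilde O(\sqrt{SHT}+H^{5/2}S^{5/2}\sqrt A)$. Up to $O(H)$, the regret of a stage is $G_n-\sum_{t\le n}(u_t(s'_t)-p_tu_t)$, and it is bounded as before.

In the third stage, wait for the next episode and run MVP (Z. Zhang et al., 2021). For returns in $[0,1]$, its regret over $n$ episodes is $\tilde O(\sqrt{SAn}+S^2A)$ with probability $1-\delta$. In our scaling this is $\tilde O(\sqrt{HSAT}+HS^2A)$. Converting from policy values to our regret adds a martingale of size $O(\sqrt{LHT})$.

**Lower bound.** Set $\Delta=AH^2/(3200\beta)$. In the start state, action 1 pays $\Delta$ and the others pay 0. Every action leads with equal probability to one of two absorbing states, which pay 1 and 0 per step.

In alternative $j\ge2$, action $j$ reaches the paying state with probability $1/2+2\Delta/(H-1)$. It is then better than every other action by at least $\Delta$. Apply (12) with $J\ge A/2$ and $\kappa=80\Delta^2/H^2$. It gives $\mathbb E_0N_j\le T/(8H)$ and total variation at most $1/4$. The expected regret in alternative $j$ is therefore at least $\Delta T/(2H)$. ∎

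## C Function Approximation

We prove Theorem 3. In this appendix $L=C_0\ln T$, and (C1) and (C2) are used with $O(d)$ in place of $L$. Symbols introduced here are local to this appendix.

If $T<H^2Ad$, the bound for MDPs is trivial. In that case we run SquareCB (Foster and Rakhlin, 2020), which has regret $O(\sqrt{ATd})$ on contextual bandits, and never raise the alarm. So assume $T\ge H^2Ad$, and set

$$\gamma=\sqrt{AT/d}\ge A,\qquad\lambda=\frac1{L^2\gamma H}.$$

### C.1 The Algorithm

**Values.** Let $V_t$ be the weighted mean of the zero function and the functions $h$ in $\mathcal F$, with weights proportional to
$$\exp\Big(H^{-2}\sqrt{d/T}\sum_{i<t}\psi_ih(s_i)\Big).$$
The regret bound for exponential weights gives the first inequality in (2), with $\eta=H$ and $d$ in place of $S$. Each normalized weight changes by a factor $\exp(O(\sqrt{d/T}))$ per step, which gives the second. Let $z_t=f_t(s_{t+1})^2$. The proof of Lemma 7 now gives

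$$\sum_tz_t\lesssim HT\ \text{ always},\qquad\sum_{t\le n}(f_t-u_t)(s_{t+1})^2\lesssim L\big(HG_n+H^2\sqrt{dT}\big)\ \text{ in a realizable MDP}.\tag{13}$$

**Rewards.** Let $\hat r_t$ be the exponentially weighted forecaster over $\mathcal R$ for the square loss. Let $q_t$ be the action distribution at step $t$, and put $\varepsilon_t=\sum_aq_t(a)(\hat r_t-r)(s_t,a)^2$. For any adaptively generated states, $\sum_t\varepsilon_t\lesssim d$ with probability $1-\delta$ (Foster and Rakhlin, 2020). Define the estimated gaps
$$x_t(a)=\max_{a'}\hat r_t(s_t,a')-\hat r_t(s_t,a).$$
We abbreviate $x_t(\pi(s_t))$ to $x_t(\pi)$, and likewise for $q_t$.

**Exploration rate.** The agent should explore more where value increments are noisy, but it has no model of their variance. It uses the following calibration instead. Give each pair $(h,\pi)\in\mathcal F$ the weight

$$\exp\Big(\frac1{H+L}\sum_{i<t}x_i(\pi)\big(z_i/v_i-L\big)\Big),$$

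and let $\bar x_t$ be the weighted mean of $x_t(\pi)$. Assign step $t$ to bucket $\lfloor-\log_2\max\{\bar x_t,1/T\}\rfloor$. Let $\nu_t$ count the steps $i\le t$ in that bucket. Let $Z_t$ be $H^2$ plus the sum of $z_i$ over the steps $i<t$ in it. Set

$$v_t=H+Z_t/\nu_t,\qquad\gamma_t=\gamma H/v_t\le\gamma .$$

Give each action the probability $1/(A+\gamma_tx_t(a))$, and add the remaining mass to a maximizer of $\hat r_t(s_t,\cdot)$. This defines $q_t$, and $1/q_t(a)\le A+\gamma_tx_t(a)\le2\gamma$.

**Alarm.** For each $(h,\pi)\in\mathcal F$, let $u_t=h-h(s_t)$ and define

$$\varphi_t=u_t+\frac{4\lambda u_t^2}{q_t(\pi)},\qquad X_t=\Big(\frac{\mathbf 1\{a_t=\pi(s_t)\}}{q_t(\pi)}-1\Big)\varphi_t(s_{t+1}),\qquad Y_t=\frac{u_t(s_{t+1})^2}{q_t(\pi)}.$$

Note that $|\varphi_t|\le2|u_t|$ and $|\lambda X_t|\le1$. The alarm is raised as soon as $\sum_t(X_t-4\lambda Y_t)>d/\lambda$ for some pair.

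### C.2 Properties of the Exploration Rate

**Lemma 14.** *On every trajectory, $\sum_tv_t\lesssim LHT$. Moreover, for every pair in $\mathcal F$ and every $n$,*

$$\sum_{t\le n}x_t(\pi)\frac{z_t}{v_t}\le L\sum_{t\le n}x_t(\pi)+O\big((H+L)d\big).$$

*Proof.* There are $O(\ln T)$ buckets. Within one bucket, $\sum Z_t/\nu_t\lesssim(H^2+\sum z_t)\ln T$. With (13) and $T\ge H^2d$, this gives the first claim.

Suppose that a bucket contains $\nu$ of the first $n$ steps. Since $z_t\le Z_t$, within that bucket
$$\sum z_t/v_t\le\nu\sum z_t/Z_t\lesssim\nu\ln T.$$
The values $\max\{\bar x_t,1/T\}$ in a bucket agree up to a factor of two. Hence

$$\sum_{t\le n}\bar x_t\frac{z_t}{v_t}\lesssim\Big(1+\sum_{t\le n}\bar x_t\Big)\ln T.\tag{14}$$

We have $z_t/v_t\le H$, and $e^{y-y'}\le1+2y-y'/2$ for $y,y'\in[0,1]$. So the logarithm of the total weight increases at step $t$ by at most $\bar x_t(2z_t/v_t-L/2)/(H+L)$. For large $C_0$, (14) shows that these increases sum to at most $O(1)$. The logarithm of any single weight is therefore at most $\ln|\mathcal F|+O(1)$, which is the second claim. ∎

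Let $\bar r_t=\sum_aq_t(a)r(s_t,a)$. For any action $a$,
$$r(s_t,a)-\bar r_t\le-x_t(a)+A/\gamma_t+\sqrt{\varepsilon_t/q_t(a)}+\sqrt{\varepsilon_t}.$$
Applying the AM–GM inequality to the two square roots gives

$$r(s_t,a)-\bar r_t\le-\tfrac12x_t(a)+\omega_t,\qquad\text{where }\omega_t=\frac{2A}{\gamma_t}+\gamma_t\varepsilon_t .\tag{15}$$

By Lemma 14 and the regression bound, $\sum_t\omega_t\lesssim L\sqrt{ATd}$.

### C.3 Proof of Theorem 3

**Contextual bandits.** The regret bound follows from (15) and (C1). Since $s_{t+1}$ is fixed in advance, $X_t$ has conditional mean zero and conditional second moment at most $4Y_t$, and $Y_t$ is predictable. Thus $\exp(\lambda\sum(X_t-4\lambda Y_t))$ is a supermartingale. By Ville's inequality, an alarm has probability at most $|\mathcal F|e^{-d}\le\delta$.

**Realizable MDPs.** Take the true pair $(h,\pi)$. Write $p_t^*=p(s_t,\pi(s_t))$ and $\bar p_t=\sum_aq_t(a)p(s_t,a)$. Let $\mathbb E_t$ denote expectation given the history before $a_t$ is drawn. Then

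$$\mathbb E_tX_t=(p_t^*-\bar p_t)h+\frac{4\lambda}{q_t(\pi)}\big(p_t^*u_t^2-\bar p_tu_t^2\big),\qquad\mathbb E_tX_t^2\le\frac{4p_t^*u_t^2}{q_t(\pi)}+4\bar p_tu_t^2 .$$

The quadratic term of $\varphi_t$ was chosen to cancel the second moment under $p_t^*$. Indeed,
$$\mathbb E_tX_t-\lambda\mathbb E_tX_t^2\ge(p_t^*-\bar p_t)h-8\lambda\mathbb E_tY_t .$$

Also $\mathbb E_te^{-\lambda X_t}\le\exp(-\lambda\mathbb E_tX_t+\lambda^2\mathbb E_tX_t^2)$. By Ville's inequality, with probability $1-\delta$ every prefix satisfies
$$\sum X_t\ge\sum(\mathbb E_tX_t-\lambda\mathbb E_tX_t^2)-d/\lambda.$$

From now on, sums run over $t\le n$, where step $n$ precedes the alarm. Combine the last two bounds with the alarm rule, and apply (C1) to $Y_t\le2\gamma H^2$. This gives

$$\sum(p_t^*-\bar p_t)h\lesssim\lambda\sum Y_t+d/\lambda .\tag{16}$$

Next, $Y_t\le2z_t\big(A+\gamma Hx_t(\pi)/v_t\big)+4\gamma(f_t-u_t)(s_{t+1})^2$. By (13) and Lemma 14,

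$$\lambda\sum Y_t\lesssim\frac1L\sum x_t(\pi)+\frac{G_n}L+H\sqrt{ATd}.\tag{17}$$

By (1), $\mathbb E_tg_t=r(s_t,\pi(s_t))-\bar r_t+(p_t^*-\bar p_t)h$. Adding (15), (16) and (17), and using $d/\lambda=L^2H\sqrt{ATd}$, we obtain

$$\sum\mathbb E_tg_t\le-\frac12\sum x_t(\pi)+O\Big(\frac1L\sum x_t(\pi)+\frac{G_n}L+L^2H\sqrt{ATd}\Big).$$

For large $C_0$, the two terms in $x_t(\pi)$ have a nonpositive sum. By (C1), $G_n\le2\sum\mathbb E_tg_t+O(Hd)$. Absorbing $G_n/L$ gives $G_n\lesssim L^2H\sqrt{ATd}$. Finally, by (C2), the regret exceeds $G_n$ by at most $O(H\sqrt{Td})$. ∎
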